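# On the Superlinear Convergence of the Barzilai-Borwein Method for an Open Set of Four-Dimensional Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Fletcher predicted that the Barzilai-Borwein (BB) method for strongly convex quadratics changes from superlinear to linear convergence at dimension $n=4$. We prove that, on a nonempty open set of four-dimensional quadratics and starting points, the unmodified method converges two-step $Q$-superlinearly, with $\log\|\mathbf g^{(k)}\|=-ck^2+O(k)$ and $c>0$. This holds for either BB formula, and every condition number greater than one occurs. Superlinear convergence survives sufficiently small relative perturbations of the gradient eigencomponents on every iteration. It also extends, from an open set of nearby starting points, to smooth strongly convex functions with such a Hessian at the minimizer. Conversely, consider arbitrarily small uniform random perturbations of this kind and a nondegenerate start. Then, almost surely, convergence is at best linear when there are five or more distinct eigenvalues, and no faster than $\exp(-Ck^2)$ when there are four.

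## 1 Introduction

The Barzilai-Borwein method [1] converges superlinearly on almost all quadratic problems in two variables, and it is natural to ask how far this behaviour persists as the dimension grows. Since the work of Dai and Fletcher [3], the expected answer has been that it ends at three variables. We show that it also occurs, in a stable way, with four.

Consider the minimization of

$$f(\mathbf x)=\tfrac12(\mathbf x-\mathbf x^*)^TA(\mathbf x-\mathbf x^*), \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite. With $\mathbf g^{(k)}=\nabla f(\mathbf x^{(k)})$, the BB method takes $\mathbf x^{(k+1)}=\mathbf x^{(k)}-\alpha_k\mathbf g^{(k)}$, where for $k\ge1$

$$\alpha_k=\frac{\Delta\mathbf x^T\Delta\mathbf x}{\Delta\mathbf x^T\Delta\mathbf g}\qquad\text{or}\qquad\alpha_k=\frac{\Delta\mathbf x^T\Delta\mathbf g}{\Delta\mathbf g^T\Delta\mathbf g}. \tag{1.2}$$

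Here $\Delta\mathbf x=\mathbf x^{(k)}-\mathbf x^{(k-1)}$ and $\Delta\mathbf g=\mathbf g^{(k)}-\mathbf g^{(k-1)}$, and the same formula is used throughout a run. We allow two *starting rules*. Either $\alpha_0$ comes from an exact line search, or it is a prescribed positive number whose reciprocal is not an eigenvalue of $A$. Convergence is $R$-superlinear if $\|\mathbf g^{(k)}\|^{1/k}\to0$. It is two-step $Q$-superlinear if $\|\mathbf g^{(k+2)}\|/\|\mathbf g^{(k)}\|\to0$, which is a stronger property.

We first recall what is known. For every $n$ the method converges [9], and does so $R$-linearly [4]. The sharp worst-case rate is given in [10]. For $n=2$ it is $R$-superlinear from almost every start [1, 2].

Dai and Fletcher [3] write the iteration in terms of the logarithms of the gradient eigencomponents and discard the terms that involve the eigenvalues. For the resulting *simple BB method* they prove superlinear convergence when $n=3$, under a separation assumption, and failure to converge when $n>4$ (Theorems 4.2 and 4.1 of the report). Their theorems leave the case $n=4$ open. For the real method, their computations indicate that convergence in this case is no better than linear.

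Two recent papers treat the real method, with the first formula in (1.2) and an exact initial line search. Gu [7] characterizes $R$-superlinear convergence for three distinct eigenvalues that are not equally spaced, and proves that it occurs on an open set of starting points. Li, Jiang and Hong [8] give a computer-assisted construction, for each $n\ge4$, of an open set of problems on which convergence is only linear. Both results are consistent with a transition at $n=4$. For the cyclic steepest descent method, the superlinear side of the corresponding prediction is proved in [6].

Our main result, Theorem 4.1, is that the real BB method satisfies

$$\frac{\|\mathbf g^{(k+2)}\|}{\|\mathbf g^{(k)}\|}\asymp\rho^{k/4},\qquad\log\|\mathbf g^{(k)}\|=\frac{k^2}{16}\log\rho+O(k) \tag{1.3}$$

on a nonempty open set of pairs $(A,\mathbf x^{(0)})$ with $n=4$. Here $\rho\in(0.93,0.932)$ depends only on the ratios of the eigenvalue gaps, and $\asymp$ means that the ratio of the two sides lies between positive constants. No separation assumption is made. As far as we know, superlinear convergence has not previously been established when four eigencomponents remain nonzero. Together with [8], the result shows that neither linear nor superlinear convergence holds almost everywhere when $n=4$.

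We also show that four is the largest dimension, and $k^2$ the best order in that dimension, if the convergence is required to survive small relative perturbations of the eigencomponents.

The paper is arranged as follows. Section 2 derives a limiting recurrence for two steps of the method. Section 3 shows that this recurrence has an attracting periodic solution, using only arithmetic that can be checked by hand. Section 4 deduces (1.3) and extends it to non-quadratic functions. Section 5 gives the lower bounds, and Section 6 discusses what remains open.

## 2 Two Steps of the BB method in Four Dimensions

We use an orthonormal eigenbasis of $A$. As usual, components belonging to a multiple eigenvalue can be merged, so we assume that the eigenvalues are $0<\lambda_0<\dots<\lambda_{n-1}$. Put $\nu=0$ for the first formula in (1.2) and $\nu=1$ for the second, and define

$$w_i^{(k)}=\lambda_i^\nu\,(g_i^{(k)})^2,\qquad W_k=\sum_iw_i^{(k)},\qquad\mu_k=\frac1{W_k}\sum_i\lambda_iw_i^{(k)}. \tag{2.1}$$

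Then $W_k\asymp\|\mathbf g^{(k)}\|^2$ and $\alpha_k=1/\mu_{k-1}$, where we set $\mu_{-1}=1/\alpha_0$. We call $(\mathbf w^{(k)},\mu_{k-1})$ the *state* at iteration $k$.

A *$\delta$-perturbed run* is a sequence that satisfies (2.1) and

$$g_i^{(k+1)}=\exp(\xi_i^{(k)})\,(1-\lambda_i/\mu_{k-1})\,g_i^{(k)},\qquad|\xi_i^{(k)}|\le\delta,\quad k\ge0. \tag{2.2}$$

The BB method itself is the case $\delta=0$. In the language of [3], the log terms are retained, but each may be altered by at most $\delta$. The perturbations are *summable* if $\sum_{k,i}|\xi_i^{(k)}|<\infty$.

Until the end of Section 4 we take $n=4$ and read eigenvalue subscripts modulo 4. We start from an example of Dai and Fletcher [3, end of Section 4] for the simple method. In it, the weights on successive iterations are in the ratios $1:r:r^2:r^3$ and $r^2:r:r^2:r^3$, after which the pattern repeats with the indices shifted. In the simple method $r$ stays constant. However, the second pattern has a tie for second place, and in the real method the two tied weights can partly cancel in $\mu_k$. We need coordinates that keep track of this cancellation.

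Write

$$e_j=\lambda_{j+1}-\lambda_j,\qquad d_j=\lambda_{j+2}-\lambda_j,\qquad K_j=(e_{j-1}e_jd_j)^2,$$

so that $d_{j+2}=-d_j$. For an index $j$ and a state $(\mathbf w,\mu)$ with positive weights, let

$$R=\frac{w_{j+1}}{w_j},\qquad S=\frac{w_{j+2}}{w_{j+1}},\qquad U=\frac{w_{j+3}}{w_{j+2}},\qquad\epsilon=\mu-\lambda_j. \tag{2.3}$$

The *$j$-coordinates* of the state are the scalar $r$ and the vector $\mathbf z=(a,b,y)$ defined by

$$r=K_jR,\quad ra=K_{j+1}\frac{d_j^4}{e_j^4}S,\quad rab=K_{j+2}\frac{d_{j+1}^4e_{j-1}^4}{e_{j+1}^4d_j^4}U,\quad y=\frac{d_{j+1}^2\,\epsilon}{e_je_{j-1}^2R}. \tag{2.4}$$

They determine the state up to a scaling of $\mathbf w$. Finally let

$$F_j(a,b,y)=\Big(b,\ \frac{y^2}{a^3b^2},\ 1+c_{j+1}\frac{y^2}{a}\Big),\qquad c_j=-\frac{e_je_{j-2}^2}{e_{j-1}d_j^2}. \tag{2.5}$$

**Lemma 2.1** *Let $\mathcal K$ be a compact subset of $\{a>0,\ b>0,\ y\ne0\}$. Suppose that the state at iteration $k$ has $j$-coordinates $(r,\mathbf z)$ with $\mathbf z\in\mathcal K$, and that the perturbations on iterations $k$ and $k+1$ are bounded by $\delta$. If $r$ and $\delta$ are small enough, the state at iteration $k+2$ has $(j+1)$-coordinates*

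$$r^+=ar\,(1+O(r+\delta)),\qquad\mathbf z^+=F_j(\mathbf z)+O(r+\delta). \tag{2.6}$$

*Moreover*

$$W_{k+1}\asymp W_{k+2}\asymp rW_k,\qquad\min_iw_i^{(l+1)}\asymp r^3W_l\quad(l=k,\,k+1). \tag{2.7}$$

*The constants depend only on $\mathcal K$ and, locally uniformly, on the eigenvalues.*

**Proof** Write $\simeq$ for equality up to a factor $1+O(r+\delta)$, and list weights in the order $j,\dots,j+3$. We may scale so that $\mathbf w^{(k)}=(1,R,RS,RSU)$. Each of $R,S,U,|\epsilon|$ is $\asymp r$, so $\mu_k-\lambda_j\simeq e_jR$. Two applications of (2.2) give, componentwise,

$$\mu_{k-1}^2\mathbf w^{(k+1)}\simeq(\epsilon^2,\ e_j^2R,\ d_j^2RS,\ e_{j-1}^2RSU),$$

$$\mu_k^2\mu_{k-1}^2\mathbf w^{(k+2)}\simeq(\epsilon^2e_j^2R^2,\ e_j^4R,\ d_j^4RS,\ e_{j-1}^4RSU).$$

These relations imply (2.7). They also show that the quantities (2.3) for the index $j+1$ at iteration $k+2$ are

$$R^+\simeq\frac{d_j^4}{e_j^4}S,\qquad S^+\simeq\frac{e_{j-1}^4}{d_j^4}U,\qquad U^+\simeq\frac{\epsilon^2e_j^2R}{e_{j-1}^4SU},$$

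$$\epsilon^+=\mu_{k+1}-\lambda_{j+1}=\frac{e_{j+1}d_j^2RS-e_j\epsilon^2}{e_j^2R}+O(r(r+\delta)).$$

By (2.4), the first two relations say that $r^+\simeq ra$ and $r^+a^+\simeq rab$. Using $K_0K_1K_2K_3=(e_0e_1e_2e_3d_0d_1)^4$, the third gives

$$r\cdot ra\cdot rab\cdot r^+a^+b^+\simeq e_{j-1}^4e_j^6d_j^8d_{j+1}^4\epsilon^2R^2=r^4y^2.$$

Hence $a^+\simeq b$ and $b^+\simeq y^2/(a^3b^2)$. The fourth gives

$$y^+=1-\frac{e_j\epsilon^2}{e_{j+1}d_j^2RS}+O(r+\delta).$$

From (2.4) we have

$$\epsilon^2=\frac{e_j^2e_{j-1}^4}{d_{j+1}^4}R^2y^2,\qquad\frac RS=\frac{e_{j+1}^2d_{j+1}^2d_j^2}{e_{j-1}^2e_j^4\,a}.$$

Substitution yields $y^+=1+c_{j+1}y^2/a+O(r+\delta)$. *q.e.d.*

## 3 A Limiting Recurrence Relation

We now study the recurrence $\mathbf z_{j+1}=F_j(\mathbf z_j)$. It depends on the eigenvalues only through the *gap ratios*

$$X=\frac{\lambda_1-\lambda_0}{\lambda_2-\lambda_1},\qquad Y=\frac{\lambda_3-\lambda_2}{\lambda_2-\lambda_1}.$$

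Indeed, with $Z=X+Y+1$,

$$c_0=\frac{XY^2}{Z(X+1)^2},\quad c_1=-\frac{Z^2}{X(Y+1)^2},\quad c_2=-\frac{X^2Y}{(X+1)^2},\quad c_3=\frac{Z}{Y(Y+1)^2}. \tag{3.1}$$

By (2.6), a pair of iterations multiplies $r$ by approximately $a$. We therefore seek an attracting periodic solution on which the geometric mean of $a$ is less than one.

**Theorem 3.1** *There is a nonempty open set $\Omega\subset(332,335)\times(15.22,15.25)$ such that, for $(X,Y)\in\Omega$, the recurrence has a solution $\mathbf z_j^*=(a_j^*,b_j^*,y_j^*)$ of period four with the following properties.*

*(i) It depends continuously on $(X,Y)$, with $a_j^*,b_j^*>0$, $y_j^*\ne0$ and $y_1^*>0$.*

*(ii) The number $\rho=(a_0^*a_1^*a_2^*a_3^*)^{1/4}$ lies in $(0.93,0.932)$.*

*(iii) The Jacobian of $F_3\circ F_2\circ F_1\circ F_0$ at $\mathbf z_0^*$ has spectral radius less than one.*

**Proof** It suffices to find one pair $(X,Y)$ in the stated rectangle that has such a solution. By (iii), the implicit function theorem then continues the solution to a neighbourhood, on which the strict inequalities persist.

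*Existence.* Given positive numbers $v_j$ of period four, put

$$\rho=(v_0v_1v_2v_3)^{1/6},\qquad a_j^*=\frac{\rho v_j}{v_{j+1}},\qquad b_j^*=a_{j+1}^*,\qquad(y_0^*,\dots,y_3^*)=(v_0^2,v_1^2,-v_2^2,v_3^2).$$

This $\rho$ agrees with the one in (ii). Since $(a_j^*)^3(a_{j+1}^*)^2a_{j+2}^*=v_j^4$, the first two components of the recurrence are satisfied. The third becomes

$$(y_j^*-1)/v_j=c_jv_{j-1}^3/\rho,\qquad j=0,1,2,3. \tag{3.2}$$

We fix $v_1=1/2$ and $v_2=6/5$, and treat $X,Y,v_3,v_0$ as the unknowns. Then $\rho=(3v_0v_3/5)^{1/6}$, and equations (3.2) for $j=1,2,3,0$ read

$$X=\frac{3\rho}{2v_0^3}\Big(\frac1X+\frac1{Y+1}\Big)^{-2},\qquad Y=\frac{244\rho}{15}\Big(1+\frac1X\Big)^2, \tag{3.3}$$

$$v_3-\frac1{v_3}=\frac{216\,c_3}{125\,\rho},\qquad v_0-\frac1{v_0}=\frac{c_0v_3^3}{\rho}. \tag{3.4}$$

Consider the box

$$332\le X\le335,\quad15.22\le Y\le15.25,\quad1.083\le v_3\le1.085,\quad1.0013\le v_0\le1.0014.$$

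On it, $c_3$ increases with $X$ and decreases with $Y$, while $c_0$ does the opposite. Evaluation at the corners gives

$$0.9308\le\rho\le0.9312,\qquad0.0864\le c_3\le0.0878,\qquad0.00195\le c_0\le0.00200.$$

Each right hand side in (3.3) and (3.4) is monotone in each symbol that it contains. The four right hand sides therefore lie, respectively, in

$$[332.4,\,334.3],\qquad[15.23,\,15.24],\qquad[0.1603,\,0.1630],\qquad[0.00265,\,0.00275].$$

The increasing function $v-1/v$ maps the range of $v_3$ onto an interval containing $[0.1597,0.1633]$. It maps the range of $v_0$ onto one containing $[0.00260,0.00279]$. After inverting this function in (3.4), the right hand sides define a continuous map of the box into its interior. Brouwer's theorem provides a solution, and the sign conditions in (i) and the bound in (ii) hold for it.

*Stability.* In the local coordinates $(\log a,\log b,\log y^2)$, the Jacobian of $F_{j-1}$ at $\mathbf z_{j-1}^*$ is $G(s_j)$, where

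$$G(s)=\begin{pmatrix}0&1&0\\-3&-2&1\\-s&0&s\end{pmatrix},\qquad s_j=2-\frac2{y_j^*}.$$

We have $s_1=-6$ and $s_2=61/18$. The numbers $\tau=s_3$ and $\sigma=s_0$ satisfy

$$0.294\le\tau\le0.302,\qquad0.0051\le\sigma\le0.0056. \tag{3.5}$$

Multiplying out gives

$$G(s_0)G(s_3)G(s_2)G(s_1)=\begin{pmatrix}\frac{16}3&\frac{11}{18}&-\frac{22}3\\[2pt] \frac{70\tau-140}3&-\frac{25\tau+76}{18}&\frac{116-64\tau}3\\[2pt] \sigma\frac{70\tau-36}3&-\sigma\frac{25\tau+18}{18}&\sigma\frac{24-64\tau}3\end{pmatrix}.$$

The characteristic polynomial is $\zeta^3+p_2\zeta^2+p_1\zeta+p_0$, where

$$p_2=-\tfrac{10}9-8\sigma+\tfrac{25}{18}\tau+\tfrac{64}3\sigma\tau,\qquad p_1=6-\tfrac{364}9\sigma-\tfrac{65}3\tau+\tfrac{506}3\sigma\tau,\qquad p_0=\tfrac{976}3\sigma\tau.$$

Bounding each term by (3.5), we find

$$-0.72\le p_2\le-0.69,\qquad-0.52\le p_1\le-0.29,\qquad0.48\le p_0\le0.56.$$

By the Schur-Cohn criterion [5, Section 5.1], all zeros of a real monic cubic lie in the open unit disc if and only if $|p_0+p_2|<1+p_1$ and $|p_1-p_0p_2|<1-p_0^2$. Here

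$$|p_0+p_2|\le0.24<0.48\le1+p_1,\qquad|p_1-p_0p_2|\le0.19<0.68\le1-p_0^2.$$

This proves (iii). *q.e.d.*

For orientation, iterating (3.3) and (3.4) gives $X\approx333.37$, $Y\approx15.236$ and $\rho\approx0.93103$. Adding a constant to all the eigenvalues does not change $X$ or $Y$. Hence every condition number greater than one is attained by matrices with gap ratios in $\Omega$.

## 4 The Asymptotics of the Real BB method

Throughout this section $(X,Y)\in\Omega$. Choose positive numbers $v_j$ of period four with $v_1=1/2$ and $a_j^*=\rho v_j/v_{j+1}$. For a state with $j$-coordinates $(r,\mathbf z)$, we use $h=v_jr$ in place of $r$. We first show that the periodic solution traps the real iteration.

**Lemma 4.1** *There are norms $|\cdot|_j$ on $\mathbb R^3$, of period four in $j$, and constants $\eta,\bar h,\bar\delta>0$ with the following property. Let $\mathcal T_j$ be the open set of states whose $j$-coordinates satisfy $|\mathbf z-\mathbf z_j^*|_j<\eta$ and $0<h<\bar h$. If a $\bar\delta$-perturbed run is in $\mathcal T_1$ at iteration $k_0$, then it is in $\mathcal T_j$ at iteration $k_0+2(j-1)$ for every $j\ge1$, and the corresponding values $h_j$ satisfy*

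$$\tfrac12\rho\,h_j\le h_{j+1}\le\tfrac12(1+\rho)\,h_j. \tag{4.1}$$

*If the perturbations are summable, then $h_j\asymp\rho^j$. The same norms and the same $\eta,\bar h,\bar\delta$ serve for all sufficiently close spectra.*

**Proof** Let $F_j'$ be the Jacobian of $F_j$ at $\mathbf z_j^*$. Take $\theta\in(0,1)$ such that $\theta^4$ exceeds the spectral radius in Theorem 3.1, and define

$$|\mathbf u|_j=\|\mathbf u\|+\sum_{l\ge1}\theta^{-l}\|F_{j+l-1}'\cdots F_j'\mathbf u\|.$$

Then $|F_j'\mathbf u|_{j+1}\le\theta|\mathbf u|_j$. Fix $\vartheta\in(\theta,1)$. Write $E_j=|\mathbf z_j-\mathbf z_j^*|_j$, and let $\delta_j$ be the largest modulus of a perturbation in the $j$th pair of iterations. By Lemma 2.1, whenever $E_j,h_j,\delta_j$ are small,

$$E_{j+1}\le\vartheta E_j+C(h_j+\delta_j),\qquad\Big|\log\frac{h_{j+1}}{\rho h_j}\Big|\le C(E_j+h_j+\delta_j). \tag{4.2}$$

By continuity, these bounds hold for nearby spectra with the same norms and constants.

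Choose $\eta$ so small that (4.2) is valid and implies (4.1) when $E_j,h_j,\delta_j\le\eta$. Then choose $\bar h,\bar\delta\le\eta$ with $C(\bar h+\bar\delta)<(1-\vartheta)\eta$. The first assertion follows by induction.

By (4.1), $\sum h_j<\infty$. If also $\sum\delta_j<\infty$, the first bound in (4.2) gives $\sum E_j<\infty$. The second then shows that $\log(h_j\rho^{-j})$ is bounded. *q.e.d.*

A starting rule confines the initial state to a hypersurface, so we must still show that the trap can be reached. The same issue arises in [8], where it is settled by a certified computation. We settle it by running the method backwards inside the middle gap $J=(\lambda_1,\lambda_2)$. A similar inversion within a spectral gap is used for cyclic steepest descent in [6].

**Lemma 4.2** *For any positive $\omega_0,\dots,\omega_3$, there is a state $(\mathbf w,\mu)$ with positive weights and $\mu\in J$ such that*

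$$\sum_i\omega_iw_i(\lambda_i-\mu)=0, \tag{4.3}$$

*and from which the unperturbed iteration reaches $\mathcal T_1$.*

**Proof** Every state $(\mathbf w,\mu)$ with positive weights and $\mu\in J$ has a unique predecessor $(\mathbf w^-,\mu^-)$ with $\mu^-\in J$. Indeed we need $w_i^-=w_i(1-\lambda_i/\mu^-)^{-2}$ and

$$\sum_i\frac{w_i(\lambda_i-\mu)}{(\lambda_i-\mu^-)^2}=0.$$

As a function of $\mu^-\in J$, the left hand side has positive derivative and runs from $-\infty$ to $+\infty$. The root is therefore unique and depends continuously on the state.

Consider the states with $w_1=1$ whose 1-coordinates are given by $h$ and $\mathbf z=(a_1^*,b_1^*,y_1^*\exp t)$, where $0<h\le h'$ and $|t|\le t'$. For small fixed $h'$ and $t'$ they lie in $\mathcal T_1$. They also have $\mu\in J$, because $y_1^*>0$. Label such a state as iteration $0$, and its successive predecessors as iterations $-1,-2,\dots$. Put

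$$m_k=\log\frac{w_2^{(k)}}{w_1^{(k)}},\qquad\ell_k=\log\frac{\mu_k-\lambda_1}{\lambda_2-\mu_k},\qquad\pi_k=\frac{w_0^{(k)}}{w_1^{(k)}}+\frac{w_3^{(k)}}{w_2^{(k)}},\qquad\mathbf u_k=\begin{pmatrix}m_k\\ \ell_{k-1}\end{pmatrix}.$$

All the error estimates below are uniform in $h$, $t$ and the iteration index. By (2.4), there are constants $\chi_1,\chi_2$ such that

$$\mathbf u_0=\bar{\mathbf u}(h,t)+O(h),\qquad\bar{\mathbf u}(h,t)=(\log h+\chi_1,\ \log h+\chi_2+t)^T.$$

We next show that the outer weights are negligible on the backward sequence. At iteration 1, the weights $w_1,w_2,w_3,w_0$ are of exact orders $h^2,h,h^2,h^3$, so $\pi_1=O(h)$. For $\mu\in J$, both

$$\frac{\mu-\lambda_0}{\mu-\lambda_1}\qquad\text{and}\qquad\frac{\lambda_3-\mu}{\lambda_2-\mu}$$

exceed 2, since $X,Y>1$. A step of length $1/\mu$ multiplies the two terms of $\pi_k$ by the squares of these ratios. Hence $\pi_k\le\pi_{k+1}/4$ for $k\le0$. For the same reason, if $k\le-1$ and $\mu\in\{\mu_{k-1},\mu_k\}$, then

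$$\frac{w_0^{(k)}(\mu-\lambda_0)}{w_1^{(k)}(\mu-\lambda_1)}+\frac{w_3^{(k)}(\lambda_3-\mu)}{w_2^{(k)}(\lambda_2-\mu)}\le\pi_{k+2}=O(4^kh). \tag{4.4}$$

Because $\sum_iw_i^{(k)}(\lambda_i-\mu_k)=0$, it follows that $\ell_k=m_k+O(4^kh)$. Also $m_{k+1}=m_k-2\ell_{k-1}$ exactly. Thus, for $k\le-1$, we obtain a perturbation of the two-dimensional recurrence of [1],

$$\mathbf u_{k+1}=B\mathbf u_k+O(4^kh),\qquad B=\begin{pmatrix}1&-2\\1&0\end{pmatrix}.$$

The matrix $Q=B/\sqrt2$ is similar to a rotation through $\varphi=\arctan\sqrt7$. Its positive and negative powers are bounded, and $\sum_{l\ge1}2^{l/2}4^{-l}<\infty$. Therefore

$$\mathbf u_{-N}=2^{-N/2}Q^{-N}\big(\bar{\mathbf u}(h,t)+O(h)\big),\qquad N\ge1. \tag{4.5}$$

Let $H_N(h,t)$ be the value of

$$\log\frac{\omega_2w_2(\lambda_2-\mu)+\omega_3w_3(\lambda_3-\mu)}{\omega_1w_1(\mu-\lambda_1)+\omega_0w_0(\mu-\lambda_0)}$$

at the state of iteration $-N$. It is continuous in $(h,t)$, and vanishes exactly when that state satisfies (4.3). It is therefore enough to find an $N$ for which $H_N$ takes both signs. Put $\Gamma=\log(\omega_2/\omega_1)$ and $\mathbf q_N^T=(1,-1)Q^{-N}$. By (4.4) and (4.5),

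$$H_N(h,t)=\Gamma+2^{-N/2}\big(\mathbf q_N^T\bar{\mathbf u}(h,t)+O(h)\big). \tag{4.6}$$

The number $\varphi/\pi$ is irrational, because $2\cos2\varphi=-3/2$ is not an algebraic integer. Hence every tail of the sequence $\mathbf q_N$ is dense in an ellipse $\mathcal E$, centred at the origin and passing through $(1,-1)^T$.

*Case 1: $\Gamma\ne0$.* Choose a large $N$ for which both $H_N(h',0)$ and $\mathbf q_N^T(1,1)^T$ have the sign of $\Gamma$. By (4.6), $H_N(h,0)$ has the opposite sign when $h$ is small enough.

*Case 2: $\Gamma=0$.* Let $\mathbf q\in\mathcal E$ be orthogonal to $\bar{\mathbf u}(h,0)$. As $h\to0$, the two possible choices of $\mathbf q$ tend to $\pm(1,-1)^T$. We can thus fix $h$ and $\mathbf q$ so that the second entry of $\mathbf q$ is at least $1/2$ and the term $O(h)$ in (4.6) has modulus below $t'/4$. The numbers $\mathbf q^T\bar{\mathbf u}(h,\pm t')$ then have opposite signs and moduli at least $t'/2$. If $\mathbf q_N$ is close enough to $\mathbf q$, then $H_N(h,\pm t')$ also have opposite signs. *q.e.d.*

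We can now prove the main result.

**Theorem 4.1** *Let $A$ be a symmetric positive definite $4\times4$ matrix with gap ratios in $\Omega$. Fix either formula in (1.2) and either starting rule. There are a nonempty open cone $\mathcal C\subset\mathbb R^4$ and constants $\delta,\gamma,C>0$ such that every $\delta$-perturbed run with $\mathbf g^{(0)}\in\mathcal C$ satisfies*

$$\|\mathbf g^{(k)}\|\le C\exp(-\gamma k^2)\|\mathbf g^{(0)}\|,\qquad\min_i|g_i^{(k+1)}|\ge\exp(-C(k+1))\|\mathbf g^{(k)}\| \tag{4.7}$$

*for all $k\ge0$. If the perturbations are summable, and in particular for the BB method itself, then (1.3) holds. For the BB method itself, the pairs $(A,\mathbf x^{(0)})$ for which (1.3) holds contain a nonempty open set.*

**Proof** For the exact line search, apply Lemma 4.2 with $\omega_i=\lambda_i^{-\nu}$, and choose $\mathbf g^{(0)}$ so that $\mathbf w^{(0)}=\mathbf w$. Then (4.3) says that $\mu=\mathbf g^{(0)T}A\mathbf g^{(0)}/\mathbf g^{(0)T}\mathbf g^{(0)}=1/\alpha_0$. Thus $(\mathbf w,\mu)$ is the state at iteration 0.

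For a prescribed $\alpha_0$, take $\omega_i=(1-\alpha_0\lambda_i)^{-2}$ and $w_i^{(0)}=\omega_iw_i$. Then $\mathbf w^{(1)}=\mathbf w$, and (4.3) says that $\mu_0=\mu$. Thus $(\mathbf w,\mu)$ is the state at iteration 1.

In both cases the run lies in $\mathcal T_1$ at some iteration $k_0$, with all weights positive up to that point. The first $k_0$ iterations are homogeneous in $\mathbf g^{(0)}$, and depend continuously on $\mathbf g^{(0)}$ and the perturbations. Hence there are an open cone $\mathcal C$ and a $\delta\in(0,\bar\delta]$ such that all $\delta$-perturbed runs from $\mathcal C$ lie in $\mathcal T_1$ at iteration $k_0$. We can also arrange that $h_1$, and the ratios $w_i^{(k)}/W_0$ for $k\le k_0$, lie between fixed positive constants.

Lemma 4.1 and (2.7) now give, for $k\ge k_0$,

$$W_{k+2}/W_k\asymp h_j,\qquad\min_iw_i^{(k+1)}/W_k\asymp h_j^3,\qquad j=1+\lfloor(k-k_0)/2\rfloor.$$

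The upper and lower bounds in (4.1) yield the two parts of (4.7).

If the perturbations are summable, then $h_j\asymp\rho^j\asymp\rho^{k/2}$, which gives the first part of (1.3). The second part follows by summing logarithms over alternate iterations.

Finally, the eigenvalues of $A$ are simple, so they and the weights depend continuously on $(A,\mathbf x^{(0)})$. By the last assertion of Lemma 4.1, the run for every nearby pair lies in its own set $\mathcal T_1$ at iteration $k_0$. It therefore satisfies (1.3) with its own value of $\rho$. *q.e.d.*

According to (4.7), the eigencomponents separate at most geometrically, while the norm decays like $\exp(-\gamma k^2)$. Higher order terms in $f$ are therefore negligible even in comparison with the smallest component.

**Theorem 4.2** *Let $f\in C^2(\mathbb R^4)$ be strongly convex with minimizer $\mathbf x^*$. Suppose that $A=\nabla^2f(\mathbf x^*)$ has gap ratios in $\Omega$, and that $\|\nabla^2f(\mathbf x)-A\|=O(\|\mathbf x-\mathbf x^*\|^\beta)$ near $\mathbf x^*$ for some $\beta>0$. Let $\mathcal C$ be the cone of Theorem 4.1 for the chosen formula and starting rule. If $\mathbf g^{(0)}\in\mathcal C$ and $\|\mathbf g^{(0)}\|$ is sufficiently small, then the BB method applied to $f$ satisfies (1.3).*

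**Proof** Let $A_k$ be the mean Hessian on the segment from $\mathbf x^{(k)}$ to $\mathbf x^{(k+1)}$, so that $\mathbf g^{(k+1)}=(I-\alpha_kA_k)\mathbf g^{(k)}$. By strong convexity, the stepsizes are bounded and $\|\mathbf x^{(k)}-\mathbf x^*\|=O(\|\mathbf g^{(k)}\|)$. Hence $\|A_k-A\|=O(\|\mathbf g^{(k)}\|^\beta)$ when $\mathbf g^{(k)}$ is small.

Define $\mu_k$ from $\mathbf g^{(k)}$ and $A$ by (2.1). Define $\mu_{-1}$ by the starting rule for the quadratic with Hessian $A$, and put $\mathbf g^{(-1)}=\mathbf g^{(0)}$. In (1.2), $\Delta\mathbf x$ is parallel to $\mathbf g^{(k-1)}$ and $\Delta\mathbf g=A_{k-1}\Delta\mathbf x$. An exact line search gives $\alpha_0=\mathbf g^{(0)T}\mathbf g^{(0)}/\mathbf g^{(0)T}A_0\mathbf g^{(0)}$. While the gradients remain small, we therefore have $|\alpha_k-1/\mu_{k-1}|=O(\|\mathbf g^{(k-1)}\|^\beta)$ and

$$g_i^{(k+1)}=(1-\lambda_i/\mu_{k-1})g_i^{(k)}+O\big((\|\mathbf g^{(k-1)}\|+\|\mathbf g^{(k)}\|)^\beta\|\mathbf g^{(k)}\|\big). \tag{4.8}$$

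Suppose inductively that $\mathbf g^{(0)},\dots,\mathbf g^{(k)}$ is the beginning of a $\delta$-perturbed run. Continue that run with zero perturbations and apply (4.7). This shows that the gradients so far are small. It also shows that the ratio of the error term to the main term in (4.8) has modulus at most

$$C'\|\mathbf g^{(0)}\|^\beta\exp\big(C(k+1)-\beta\gamma(k-1)^2\big), \tag{4.9}$$

where $C'$ does not depend on $k$ or $\mathbf g^{(0)}$.

If $\|\mathbf g^{(0)}\|$ is small enough, (4.9) is less than $1-\exp(-\delta)$ for every $k$, and the induction continues. The bounds (4.9) are summable, so Theorem 4.1 gives (1.3). *q.e.d.*

## 5 The Transition to Linear Convergence

We return to quadratics with $n\ge4$ distinct eigenvalues. The convergence in Section 4 is driven by a bounded amount of cancellation per iteration, and we now find the limits of this mechanism. Put $\Lambda=\lambda_{n-1}-\lambda_0$ and measure the cancellation at iteration $k$ by

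$$D_k=\sum_iD_{k,i},\qquad D_{k,i}=\log\frac{\Lambda\sum_{l\ne i}w_l^{(k)}}{\big|\sum_{l\ne i}(\lambda_l-\lambda_i)w_l^{(k)}\big|}\ \ge0. \tag{5.1}$$

The next lemma is a counterpart, for the real method, of the lower bound in [3, Theorem 4.1]. Its potential function is modelled on those of [3]. The two-step estimate (5.2) is also used, for $n=3$, in [7].

**Lemma 5.1** *Let $\delta\ge0$, and consider a $\delta$-perturbed run in which no eigencomponent vanishes and $\sum_{l<k}D_l=O(k)$. Then there is a constant $C$ such that, for all $k\ge1$,*

$$\log\|\mathbf g^{(k)}\|\ge-Ck\quad\text{if }n\ge5,\qquad\log\|\mathbf g^{(k)}\|\ge-Ck^2\quad\text{if }n=4.$$

**Proof** Let $L_k=\log W_k$, $P_k=\sum_i\log w_i^{(k)}$ and $\phi_k=1-\max_iw_i^{(k)}/W_k$. Below, $C$ denotes various constants independent of $k$.

The multipliers in (2.2) are bounded, so $L_{k+1}\le L_k+C$. The mean $\mu_k$ minimizes $\sum_i(\lambda_i-\mu)^2w_i^{(k)}$ over $\mu$. Comparing it with the eigenvalue that has the largest weight, we obtain

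$$W_{k+2}\le C\sum_i(\lambda_i-\mu_k)^2w_i^{(k)}\le C\Lambda^2\phi_kW_k. \tag{5.2}$$

By (5.1), $|\mu_k-\lambda_i|=\Lambda\exp(-D_{k,i})(1-w_i^{(k)}/W_k)$. The last factor equals $\phi_k$ for one index of largest weight, and is at least $1/2$ for all the others. Hence

$$P_{k+2}-P_{k+1}\ge2\log\phi_k-2D_k-C\ge2(L_{k+2}-L_k)-2D_k-C.$$

Thus $\Psi_k=P_{k+1}-2L_{k+1}-2L_k$ satisfies $\Psi_{k+1}\ge\Psi_k-2D_k-C$. Summing, and using $L_{k-1}\ge L_k-C$, gives

$$P_k-4L_k\ge-Ck-2\sum_{l<k}D_l,\qquad k\ge1. \tag{5.3}$$

Since $P_k\le nL_k$, the result for $n\ge5$ follows.

For $n=4$, the left hand side of (5.3) is at most $\log(w_i^{(k)}/W_k)$ for each $i$. Therefore every weight satisfies $w_i^{(k)}\ge\exp(-Ck)W_k$. For $k\ge1$, at least one index has $|1-\lambda_i/\mu_{k-1}|\ge\Lambda/(2\lambda_{n-1})$. It follows that $L_{k+1}\ge L_k-Ck$, and summation completes the proof. *q.e.d.*

Call a start *nondegenerate* if no eigencomponent of $\mathbf g^{(0)}$ is zero and neither $\mu_{-1}$ nor $\mu_0$ is an eigenvalue. This only excludes starts for which an eigencomponent is absent after two steps.

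**Theorem 5.1** *Let $A$ have $n\ge4$ distinct eigenvalues, and take either BB formula, any nondegenerate start and any $\delta>0$. If the $\xi_i^{(k)}$ in (2.2) are independent and uniformly distributed on $[-\delta,\delta]$, then the lower bounds of Lemma 5.1 hold almost surely, with a constant $C$ that may depend on the run.*

**Proof** Let $k\ge1$ and condition on the perturbations of iterations $0,\dots,k-2$. Then $w_l^{(k)}=\bar w_l\exp(2\xi_l^{(k-1)})$, where the $\bar w_l$ are fixed. Assume inductively that they are positive.

Fix $i$, and let $m\ne i$ maximize $\bar w_m$. Condition also on $\xi_l^{(k-1)}$ for all $l\ne m$. Then

$$\bar w_m^{-1}\sum_{l\ne i}(\lambda_l-\lambda_i)w_l^{(k)}$$

is a monotone function of $\xi_m^{(k-1)}$, whose derivative has modulus at least $2\exp(-2\delta)|\lambda_m-\lambda_i|$. Also $\sum_{l\ne i}w_l^{(k)}\le n\exp(2\delta)\bar w_m$. Hence the conditional probability that $D_{k,i}>t$ is at most $C_1\exp(-t)$, where $C_1$ depends only on $\delta$ and the eigenvalues. In particular, $\mu_k$ is almost surely not an eigenvalue, which justifies the inductive assumption.

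Given the perturbations of iterations $0,\dots,k-2$, the probability that $D_k>t$ is therefore at most $nC_1\exp(-t/n)$. The conditional expectation of $\exp(D_k/(2n))$ is thus bounded by a constant $C_2$. Successive conditioning and Markov's inequality give

$$\Pr\Big(\sum_{l=1}^kD_l>2nk\log(2C_2)\Big)\le2^{-k}.$$

By the Borel-Cantelli lemma, the hypotheses of Lemma 5.1 hold almost surely. *q.e.d.*

Say that convergence from a nondegenerate start is *stably superlinear* if, for some $\delta>0$, every $\delta$-perturbed run converges $R$-superlinearly. Theorems 4.1 and 5.1 give the following conclusion.

**Corollary 5.1** *For either BB formula, the largest number of distinct eigenvalues for which stably superlinear convergence can occur is four. With four distinct eigenvalues, the order $k^2$ in (4.7) is the best that can hold for all $\delta$-perturbed runs from a nondegenerate start, for any $\delta>0$.*

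## 6 Discussion

The simple BB method of [3] correctly singles out $n=4$ as the critical dimension, but it cannot decide what happens there. Its critical example keeps a constant spread between the logarithms of the eigencomponents, so the outcome depends on the discarded terms. For gap ratios in $\Omega$, those terms make the example attracting and also cause the spread to grow linearly with $k$. This growth produces the exponent $k^2$. In the sense of Corollary 5.1, the transition to linear convergence takes place at $n=5$.

Theorem 4.1 is an existence result. We have not estimated the size of $\Omega$ or of $\mathcal C$, and we do not claim that almost every start is attracted when $(X,Y)\in\Omega$. The coefficient $-\frac1{16}\log\rho$ is only about $0.0045$. Also, (2.2) describes errors relative to each eigencomponent, whereas rounding errors in a general basis are relative to the norm. The effect may therefore be hard to observe in ordinary computation.

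For $n\ge5$ without perturbations, we have not excluded superlinear convergence on a set of positive measure. Inequality (5.3) shows that any $R$-superlinear run that retains all its eigencomponents must satisfy $k^{-1}\sum_{l<k}D_l\to\infty$. Whether this can happen on such a set remains open.
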